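# Simple Robustness Lower Bounds for Locally Differentially Private Graph Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally differentially private (LDP) protocols estimate the degrees of a distributed graph from noisy reports, some of which may be poisoned. Roy Chowdhury, Imola and Chaudhuri showed that, with $n$ users of whom $m$ are malicious, the optimal error under input poisoning is $m+\sqrt n/\epsilon$ up to logarithmic factors. For response poisoning they obtained $(m+\sqrt n)/\epsilon$, with a lower bound restricted to protocols that randomize each edge separately. In this paper, we give a simpler proof of this result. First, we derive the input poisoning lower bound from a comparison of the empty graph with a star, using one application of the Cauchy–Schwarz inequality. Second, we derive the response poisoning lower bound from the same comparison and Markov's inequality. This argument covers *every* non-interactive protocol, and so proves the conjecture that the two attack models are separated in general. Third, we condense the matching upper bounds into a single argument.

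## 1 Introduction

In a decentralized social network, the friendship graph is stored in pieces: every user holds a list of their own friends. An aggregator who wants to find the best connected users must ask for these lists, and the users protect themselves by randomizing their answers under local differential privacy (LDP). A user who wants to look influential can simply lie, perhaps with the help of fake accounts. The aggregator can compare what the two endpoints of an edge report, but a disagreement may be nothing more than privacy noise.

Roy Chowdhury, Imola and Chaudhuri [1] determined how well the aggregator can do. Their main result is that protocols based on this comparison are optimally robust. Its substance is a pair of lower bounds [1, Thms. 1 and 2]. For $1\le m<n/10$, $\epsilon<0.5$ and failure probability $\delta<0.1$, these rule out error $\frac{m}{80}+\frac{\sqrt n}{80\epsilon}$ when malicious users falsify their inputs, and error $\frac{m+\sqrt n}{80\epsilon}$ when they falsify their responses. The second bound assumes that the protocol is *bitwise factorable*, meaning that each bit of an adjacency list is randomized independently.

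The difficulty is that the user whose degree is in question sees all the relevant edges, so edge privacy places little restriction on that user's response. In [1], this user holds a random list that is correlated with the other users' data. The correlation is handled by a tuned randomized lie and conditional KL divergences in the first bound, and by factorability in the second.

Our key observation is that the correlation can be avoided: *the target user always claims to have no edges*. The claim is true on the empty graph and false on a star, and the target's response carries no information in either case. Our contributions are:

- **A Short Proof for Input Poisoning.** We prove [1, Thm. 1] from the definitions, with a better constant and a wider range of parameters (Thm. 1).
- **An Unconditional Bound for Response Poisoning.** One further paragraph proves [1, Thm. 2] without factorability (Thm. 2).
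- **One Analysis of the Protocols.** For completeness, we prove the matching upper bounds for both attack types and both kinds of user together (Thms. 3 and 4). This part streamlines the argument of [1].

| | Proofs in [1] | This paper |
|---|---|---|
| Hard instances | Two random stars with tuned edge probabilities | The empty graph and stars of one fixed size |
| Target's behavior | A different randomized lie for each theorem | Always uses the empty list |
| Privacy tools | Reduction to randomized response [2]; KL contraction [3] | The definition |
| Other tools | Bernoulli KL estimate, chain rule, data processing, Pinsker, Hoeffding | Cauchy–Schwarz, Markov |
| Response poisoning covers | Bitwise factorable protocols | All non-interactive protocols |
| Constants (input, response) | $1/80$, $1/80$ | $1/10$, $1/13$ |

*Table 1: Comparison of the lower bound proofs.*

## 2 Preliminaries

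**Notation.** We consider simple undirected graphs on $[n]=\{1,\dots,n\}$. Node $i$ is a user $U_i$ with adjacency list $l_i\in\{0,1\}^n$ and degree $d_i$. We write $\mathbf 0$ for the empty list and $\mathbf e$ for the list whose only $1$ is in position $n$.

### 2.1 Local Differential Privacy for Graphs

**Definition 1.** A randomizer $R:\{0,1\}^n\to\mathcal X$ satisfies *$\epsilon$-edge LDP* if $\Pr[R(l)\in A]\le e^\epsilon\Pr[R(l')\in A]$ for every event $A$ and all lists $l,l'$ at Hamming distance one.

Randomized response $RR_\rho$ flips each bit of a list independently with probability $\rho$. It satisfies $\epsilon$-edge LDP for $\rho=1/(1+e^\epsilon)$. So does releasing the degree with added Laplace noise $Lap(1/\epsilon)$.

## 3 Problem Overview

We work in the model of [1].

### 3.1 System Setting

In a *non-interactive $\epsilon$-edge LDP protocol*, each $U_i$ sends a single response $R_i(l_i)$. The randomizers $R_i$ satisfy Definition 1 and use independent coins. From the responses, and possibly its own coins, the aggregator computes estimates $\hat d_1,\dots,\hat d_n\in\mathbb R\cup\{\bot\}$. The output $\bot$ flags a user as malicious.

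### 3.2 Threat Model

An attack controls a set $\mathcal M$ of at most $m$ colluding users, where $1\le m<n$. The remaining users, $\mathcal H=[n]\setminus\mathcal M$, are honest.

- **Input Poisoning.** Each $i\in\mathcal M$ runs $R_i$ on a list chosen by the attacker, who does not see the randomizers' coins.
- **Response Poisoning.** Each $i\in\mathcal M$ sends a response chosen by the attacker. This includes input poisoning as a special case.

## 4 Quantifying Robustness

A flag counts as a failure for an honest user and as a success for a malicious one. Fix a failure probability $\delta>0$ and one of the two attack types.

**Definition 2 (Honest Error).** A protocol has *$\alpha$-honest error* if, for every graph and attack, with probability at least $1-\delta$ every $i\in\mathcal H$ has $\hat d_i\ne\bot$ and $|\hat d_i-d_i|\le\alpha$.

**Definition 3 (Malicious Error).** A protocol has *$\alpha$-malicious error* if, for every graph and attack, with probability at least $1-\delta$ every $i\in\mathcal M$ has $\hat d_i=\bot$ or $|\hat d_i-d_i|\le\alpha$.

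## 5 Robustness Lower Bounds for All Non-Interactive Protocols

Suppose that $U_n$ runs its randomizer on the empty list. If the graph is empty, the aggregator must give $U_n$ an estimate near zero. If the graph is a star with center $U_n$ and $k>2\alpha$ leaves, it must not. The only evidence is that $k$ of the other users have changed one input bit each.

This evidence fails in two ways under input poisoning. If $k\le m$, malicious users can fabricate it on the empty graph. If $k\le\sqrt n/(2\epsilon)$, it is lost in the noise, because the aggregator does not know which users are the leaves. Formally:

**Theorem 1.** *Let $1\le m<n$, $0<\epsilon\le1$ and $\delta\le0.1$. If a non-interactive $\epsilon$-edge LDP protocol has $\alpha$-honest and $\alpha$-malicious error against input poisoning, where $\alpha<\frac{n-1}{2}$, then*
$$\alpha>\frac{m}{10}+\frac{\sqrt n}{10\epsilon}.$$

Response poisoning makes the evidence cheaper to fabricate. By privacy, a leaf's response can be generated by answering as an isolated user with probability $e^{-\epsilon}$, and in some other way with the remaining probability. An attacker therefore needs only about $\epsilon k$ malicious users to imitate $k$ leaves.

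**Theorem 2.** *Under the hypotheses of Theorem 1, if both error guarantees hold against response poisoning, then*
$$\alpha>\frac{m}{13\epsilon}+\frac{\sqrt n}{13\epsilon}.$$

Both theorems are proved in App. A.

**Note.** The condition $\alpha<\frac{n-1}{2}$ is not printed in [1], but it is needed there too, since the constant estimate $\frac{n-1}{2}$ always has error at most $\frac{n-1}{2}$. If estimates are required to be integers, apply the theorems to $\lfloor\alpha\rfloor$; when $\lfloor\alpha\rfloor\ge\frac{n-1}{2}$, the constant $\lceil\frac{n-1}{2}\rceil$ has error at most $\alpha$. Thus our theorems give [1, Thms. 1 and 2] in every case where a constant estimate does not already meet the stated error.

## 6 Matching the Lower Bounds with Verification

We now recall the two protocols of [1]. To treat both attack types together, put $\beta=1$ for response poisoning and $\beta=1-2\rho$ for input poisoning. Also put
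$$\sigma(L)=\min\left\{\sqrt{nL/2},\ 2\sqrt{\rho nL}+L\right\}.$$

### 6.1 *RRCheck* Protocol

Each user sends $q_i=RR_\rho(l_i)$ with $\rho=1/(1+e^\epsilon)$. The aggregator computes
$$a_i=\sum_{j\ne i}(1-q_i[j])\,q_j[i]-\rho(1-\rho)(n-1),\qquad \tilde d_i=\frac{\sum_{j\ne i}q_i[j]\,q_j[i]-\rho^2(n-1)}{1-2\rho}.$$
Given a threshold $\tau$, it outputs $\tilde d_i$ if $|a_i|\le\tau$, and $\bot$ otherwise.

**Theorem 3.** *For every $\epsilon>0$ and $\tau\ge\beta m+\sigma(\ln\frac{4n}{\delta})$, RRCheck has honest and malicious error $\frac{2\tau}{1-2\rho}$.*

### 6.2 *Hybrid* Protocol

Fix $c\in(0,1)$ and let $\lambda=\frac{\ln(2n/\delta)}{(1-c)\epsilon}$. The users run *RRCheck* with $\rho=1/(1+e^{c\epsilon})$, and each also sends $y_i=d_i+Lap(\frac1{(1-c)\epsilon})$. The aggregator outputs $y_i$ if $|a_i|\le\tau$ and $|y_i-\tilde d_i|\le\frac{2\tau}{1-2\rho}+\lambda$. Otherwise it outputs $\bot$.

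**Theorem 4.** *For every $\epsilon>0$ and $\tau\ge\beta m+\sigma(\ln\frac{8n}{\delta})$, Hybrid has honest error $\lambda$ and malicious error $\frac{4\tau}{1-2\rho}+\lambda$.*

The proofs are in App. B. For $\epsilon\le\ln3$, which contains the range of the lower bounds, we have $\rho\ge1/4$ and hence $\sigma(L)\le\sqrt{2\rho nL}$. The thresholds of [1] are then admissible. Substituting them gives [1, Thms. 3–5] with their constants, and the asymptotic rate of [1, Thm. 6]. For larger $\epsilon$ we claim only the thresholds stated here (see the note in App. B).

## 7 Discussion

### 7.1 Optimality

Let $\epsilon\le1$ and $\delta\le0.1$. In *RRCheck* we have $\frac1{1-2\rho}=1+\frac{2}{e^\epsilon-1}\le\frac3\epsilon$. Taking the better of Thm. 3 and the constant estimate gives error
$$O\Big(\min\Big\{n,\ m+\frac{\sqrt{n\ln(n/\delta)}}{\epsilon}\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{n,\ \frac{m+\sqrt{n\ln(n/\delta)}}{\epsilon}\Big\}\Big)$$
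for input and response poisoning, respectively. Thms. 1 and 2 match these rates up to the logarithmic factor.

Our proof also captures the dependence on $\delta$. Inequalities (1) and (2) in App. A give $\alpha\ge\sqrt{n\ln(0.81/\delta)}/(12\epsilon)$ whenever $\alpha<\frac{n-1}2$. Hence, if also $\delta\le1/n$, both rates are optimal up to absolute constants. For constant $\delta$, a factor of $\sqrt{\ln n}$ remains in the noise term, as it does in [1].

### 7.2 Separation of Input and Response Poisoning

Suppose in addition that $\sqrt{n\ln(4n/\delta)}/\epsilon\le m\le\epsilon n$. Then *RRCheck* achieves error $7m$ against input poisoning, while no non-interactive protocol achieves error $m/(13\epsilon)$ against response poisoning. This is the separation conjectured in [1, Sec. 5].

## 8 Related Work

*Poisoning of LDP Protocols.* The model, the protocols, and the idea of confusing an honest star center with a malicious one are due to [1]. We know of no other earlier proof of its lower bounds. Cheu, Smith and Ullman [4] had established the rate $(m+\sqrt n)/\epsilon$ for summing bits under manipulation, through the reduction to randomized response of [2]. Other work attacks particular graph protocols [5] and studies verification for histograms [6].

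*Lower Bounds in the Local Model.* The $\sqrt n/\epsilon$ barrier for summing bits is classical [7, 8]. Once the target's input is fixed, we are left with a testing problem of the same kind as those in [4, 7, 8], which we solve directly without using their results. Raskhodnikova et al. [9] compare the empty graph with unions of stars under local *node* privacy, in a setting without malicious users.

*Techniques from Other Contexts.* Bounding the second moment of an averaged likelihood ratio is a standard method in signal detection [10]. Placing one signal in each block is a standard prior in sparse estimation [11]. The mixture decomposition in the proof of Thm. 2 is the one behind the privacy blanket and clone analyses of shuffling [12, 13]. Our contribution is the choice of instance, for which these elementary devices suffice.

## 9 Conclusion

We have given a short proof of the optimal robustness of degree estimation under edge LDP. Fixing the target's input to the empty list removes the need for both the information-theoretic lemmas and the factorability assumption of the original proof.

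## A Proofs of Lower Bounds

### A.1 Definitions and Preliminary Results

Let $k=\lfloor2\alpha\rfloor+1$, so that $2\alpha<k\le n-1$. For $i<n$, let $P_i$ and $Q_i$ be the distributions of $R_i(\mathbf 0)$ and $R_i(\mathbf e)$. By Definition 1,
$$e^{-\epsilon}P_i\le Q_i\le e^{\epsilon}P_i.$$
For $S\subseteq[n-1]$, let $\Pr_S$ describe the run in which the users in $S$ use input $\mathbf e$ and all others, including $U_n$, use $\mathbf 0$. Let $F$ be the event that $\hat d_n=\bot$ or $|\hat d_n|>\alpha$. We use the error guarantees only through two facts.

**(H)** *On the empty graph, every permitted attack that leaves $U_n$ honest has $\Pr[F]\le\delta$. In particular, $\Pr_\emptyset[F]\le\delta$.*

This is the honest error guarantee with $d_n=0$.

**(M)** *If $|S|=k$, then $\Pr_S[F]\ge1-\delta$.*

Indeed, $\Pr_S$ is the run on the star joining $n$ to $S$ when $U_n$ alone is malicious and uses input $\mathbf 0$. By the malicious error guarantee, with probability at least $1-\delta$ either $\hat d_n=\bot$ or $\hat d_n\ge k-\alpha>\alpha$.

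### A.2 Proof of Theorem 1

**The $m$ term.** If $k\le m$, then a set $S$ of $k$ malicious users can produce $\Pr_S$ on the empty graph by using input $\mathbf e$. Facts (H) and (M) would give $1-\delta\le\delta$, which is false. Hence $1\le m\le k-1\le 2\alpha$, and so
$$m\le2\alpha\qquad\text{and}\qquad k\le4\alpha.\tag{1}$$

**The $\sqrt n/\epsilon$ term.** All expectations here are under $\Pr_\emptyset$. Let $Z_i$ be the likelihood ratio $dQ_i/dP_i$ evaluated at the response of $U_i$. The $Z_i$ are independent with mean $1$. They lie in $[e^{-\epsilon},e^\epsilon]$, so $\mathrm{Var}(Z_i)\le(e^\epsilon-1)^2\le4\epsilon^2$. Moreover, $\Pr_S[F]=\mathbb E[\mathbf 1_F\prod_{i\in S}Z_i]$ for every $S$.

Take disjoint blocks $B_1,\dots,B_k\subseteq[n-1]$ of size $b=\lfloor(n-1)/k\rfloor\ge1$, and note that $n\le(b+1)k\le2bk$. Define
$$W=\prod_{j=1}^k\Big(\frac1b\sum_{i\in B_j}Z_i\Big).$$
Expanding the product shows that $\mathbb E[\mathbf 1_FW]$ is the average of $\Pr_S[F]$ over the sets $S$ consisting of one user from each block. By (M), it is at least $1-\delta$. On the other hand, the $k$ factors of $W$ are independent, each with mean $1$ and variance at most $4\epsilon^2/b$. By Cauchy–Schwarz and (H),
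$$(1-\delta)^2\le\Pr\nolimits_\emptyset[F]\cdot\mathbb E[W^2]\le\delta\Big(1+\frac{4\epsilon^2}{b}\Big)^k\le\delta\,e^{8\epsilon^2k^2/n}.\tag{2}$$
Since $(1-\delta)^2/\delta\ge8.1>e^2$, we obtain
$$\frac{\sqrt n}{\epsilon}<2k\le8\alpha.\tag{3}$$
Adding $m\le2\alpha$ gives $m+\sqrt n/\epsilon<10\alpha$. ∎

### A.3 Proof of Theorem 2

Response poisoning includes input poisoning, so (1) and (3) still hold. Let $\gamma=1-e^{-\epsilon}\le\epsilon$. Because $Q_i\ge e^{-\epsilon}P_i$, the measure $T_i=(Q_i-e^{-\epsilon}P_i)/\gamma$ is a probability distribution, and
$$Q_i=(1-\gamma)P_i+\gamma T_i.$$

Fix $S\subseteq[n-1]$ of size $k$, and place each $i\in S$ in $\mathcal M$ independently with probability $\gamma$. On the empty graph, let each $i\in\mathcal M$ send an independent sample from $T_i$, while everyone else is honest. Averaged over $\mathcal M$, this run is exactly $\Pr_S$. Each fixed $\mathcal M$ of size at most $m$ gives a permitted attack, to which (H) applies. By (M) and Markov's inequality,
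$$1-\delta\le\Pr\nolimits_S[F]\le\delta+\Pr[|\mathcal M|>m]\le\delta+\frac{\epsilon k}{m}.$$
Thus $m/\epsilon\le k/0.8\le5\alpha$. Adding (3) gives $(m+\sqrt n)/\epsilon<13\alpha$. ∎

## B Proofs of Algorithmic Guarantees

### B.1 Preliminary Results

We use the inequalities of Hoeffding and Bernstein [14, Ch. 2] in the following form.

**Fact 1.** *Let $X$ be a sum of at most $n$ independent $\{0,1\}$-valued variables with $\mathrm{Var}(X)\le v$. For every $L>0$,*
$$\Pr\Big[|X-\mathbb EX|>\min\big\{\sqrt{nL/2},\ \sqrt{2vL}+L\big\}\Big]\le2e^{-L}.$$

### B.2 Proof of Theorem 3

As in [1], we consider what the other users report about $U_i$. Define
$$s_i=\sum_{j\ne i}q_j[i]-\rho(n-1)-(1-2\rho)d_i.$$
For any responses, direct substitution gives
$$(1-2\rho)(\tilde d_i-d_i)=s_i-a_i.\tag{4}$$

**Claim 1.** *With probability at least $1-\delta$, we have $|s_i|\le\tau$ for all $i\in[n]$ and $|a_i|\le\tau$ for all $i\in\mathcal H$.*

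*Proof.* Each of these at most $2n$ quantities has the form $\sum_{j\ne i}(X_j-\mu_j)$, where $X_j$ is a bit whose mean is $\mu_j$ if $U_j$ is honest. For $s_i$, take $X_j=q_j[i]$ and $\mu_j=\rho+(1-2\rho)l_j[i]$. For $a_i$ with $i\in\mathcal H$, take $X_j=(1-q_i[j])q_j[i]$ and $\mu_j=\rho(1-\rho)$.

Under response poisoning, the terms with $j\in\mathcal H$ are independent and centered, and each other term is at most $1$ in absolute value. Under input poisoning, condition on the falsified lists. All terms are then independent, and each malicious user shifts the mean of their term by at most $1-2\rho$.

In both cases the quantity is within $\beta m$ of a centered sum of independent bits. Each of these bits differs from its noiseless value with probability at most $2\rho$, so its variance is at most $2\rho$. Apply Fact 1 with $v=2\rho n$ and $L=\ln\frac{4n}\delta$, and take a union bound. ∎

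On the event of Claim 1, no honest user is flagged. Every unflagged user, honest or malicious, has $|a_i|\le\tau$ and $|s_i|\le\tau$. By (4), that user's error is at most $\frac{2\tau}{1-2\rho}$. ∎

**Note.** The threshold $\tau=m+\sqrt{2\rho n\ln(4n/\delta)}$ of [1, Thm. 3] does require some restriction on the parameters. Fix $n\ge m+2$, set $\delta=\rho^2$ and let $\rho\to0$, so that $\tau+\rho(1-\rho)(n-1)<m+1$ eventually. On the empty graph, let $m$ malicious users send all-one lists. For an honest $U_i$, the sum in $a_i$ reaches $m+1$ with probability at least $\rho(1-\rho)^{m+1}>\delta$, and $U_i$ is then flagged.

### B.3 Proof of Theorem 4

Apply Thm. 3 with privacy parameter $c\epsilon$ and failure probability $\delta/2$. Outside its failure event, all honest users pass the first check, and everyone who passes it has $|\tilde d_i-d_i|\le\frac{2\tau}{1-2\rho}$. Each honest user has $\Pr[|y_i-d_i|>\lambda]=\frac{\delta}{2n}$. So, except with further probability $\delta/2$, all honest users have $|y_i-d_i|\le\lambda$.

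**Honest Error.** By the triangle inequality, every honest user also passes the second check. The output $y_i$ has error at most $\lambda$.

**Malicious Error.** Any user who passes both checks has
$$|y_i-d_i|\le|y_i-\tilde d_i|+|\tilde d_i-d_i|\le\frac{4\tau}{1-2\rho}+\lambda.\qquad∎$$
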